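\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Polynomial complexity and uniqueness for weighted complementarity problems on a Euclidean Jordan algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted horizontal linear complementarity problem (wHLCP) asks for two elements of a symmetric cone that satisfy a linear equation and have a prescribed Jordan product, called the weight. Polynomial interior point methods for it are known on $\mathbb{R}^n$. In this paper we show that on every Euclidean Jordan algebra of rank $n$, and for every weight in the cone, a solvable monotone wHLCP can be solved to relative accuracy $\varepsilon$ by $O(\sqrt n\log(n/\varepsilon))$ full Newton steps. The weight may be singular, and no strictly feasible point is needed. A similar bound holds for Cartesian ${\bf P}_*(\kappa)$-pairs. The proof shows that the solution map of the Lyapunov equation $x\circ y=w$ is self-concordant, with a constant independent of the algebra and of the condition number of $w$. We also characterize the pairs for which all weighted problems are uniquely solvable after every scaling and every small perturbation. They are the Cartesian ${\bf P}$-pairs, and the method applies to all of them.
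\end{abstract}

\section{Introduction}

Weighted complementarity problems were proposed by Potra \cite{potra1} as a common model for the Fisher market equilibrium problem, weighted centering, and ordinary complementarity problems. We consider the linear version studied by Chi, Gowda, and Tao \cite{cgt}. Let $(V,\circ,\ip{\cdot}{\cdot})$ be a Euclidean Jordan algebra of rank $n$ with unit $e$ and symmetric cone $V_+$. For linear transformations $A,B$ on $V$, a weight $w\in V_+$, and $q\in V$, the problem wHLCP$(A,B,w,q)$ is the system
\begin{equation}\label{whlcp}
x\in V_+,\quad y\in V_+,\qquad x\circ y=w,\qquad Ax+By=q .
\end{equation}
Potra formulated his model over a general algebra. On $\mathbb{R}^n$ he gave polynomial interior point methods, first for monotone problems \cite{potra1} and then for sufficient ones \cite{potra2}. Many variants have followed, again on $\mathbb{R}^n$; see, e.g., \cite{asadi}, \cite{cyc}.

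On a general algebra, solvability was proved under monotonicity conditions by Yoshise \cite{yoshise}, following work of Monteiro and Pang \cite{mp} on symmetric matrices. It was proved under a degree condition in \cite{cgt} and under copositivity conditions by Gowda \cite{gowda}. Algorithms were left for future work in \cite{cgt}, and the uniqueness theorem there is confined to $\mathbb{R}^n$. Smoothing Newton methods such as \cite{tang} have since been shown to converge, but without a polynomial iteration bound.

The difficulty is that the usual analysis of interior point methods relies on rescaling $x$ and $y$ by cone automorphisms. This preserves the equation $x\circ y=\mu e$, but not $x\circ y=w$. The unscaled Newton direction, due to Alizadeh, Haeberly, and Overton \cite{aho}, has polynomial bounds near the central path \cite{monteiro}, \cite{sa}, and the recent local analysis in \cite{mst} also uses weights near a multiple of $e$. The weighted centers and targets of Sturm and Zhang \cite{sz}, Chua \cite{chua}, and E.-Nagy, Nesterov, and Rig\'o \cite{enr} are defined by other equations and do not prescribe $x\circ y$. We know of no earlier polynomial interior point method for (\ref{whlcp}) with a general weight on the semidefinite or second-order cones.

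Our objective is to give such a method on every Euclidean Jordan algebra and to determine how far uniqueness extends. We prove the following.
\begin{itemize}
\item For a monotone pair $\{A,B\}$ and any $w\in V_+$, a solvable wHLCP is solved to relative accuracy $\varepsilon$ by $O(\sqrt n\log(n/\varepsilon))$ Newton steps, starting from $(e,e)$. For a Cartesian ${\bf P}_*(\kappa)$-pair the bound is $O((1+\kappa)\sqrt n\log(n(1+\kappa)/\varepsilon))$. The factor $(1+\kappa)\sqrt n$ is the one obtained in \cite{wl} for $w=0$ and a centered start.
\item All weighted problems are uniquely solvable, for all scalings of all pairs near $\{A,B\}$, if and only if $\{A,B\}$ is a Cartesian ${\bf P}$-pair.
\item On a simple algebra, all weighted problems are uniquely solvable, for all scalings of $\{A,B\}$, if and only if $\{A,B\}$ is a monotone ${\bf P}$-pair.
\end{itemize}

Our analysis is based on the map that sends $x$ to the solution $y$ of $x\circ y=w$. Its negative is monotone but is in general not a gradient, so there is no barrier function to minimize. We show that it is self-concordant in the sense of Nesterov and Nemirovskii \cite[Chapter 7]{nn}, with an absolute constant, for \emph{every} $w\geq e$. The absence of an upper bound on $w$ is what allows singular weights. Given this estimate, we move the weight as in the target-following method of Jansen, Roos, Terlaky, and Vial \cite{jrtv}. The starting procedure combines Tikhonov regularization with the two-stage idea of \cite{nn}.

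The paper is organized as follows. Section 2 collects background material, and Section 3 proves self-concordance. Section 4 analyzes the Newton step, and Section 5 contains the main complexity result. Sections 6 and 7 treat uniqueness on general and on simple algebras.

\section{Preliminaries}

We refer to \cite{fk} for Euclidean Jordan algebras. We use the inner product $\ip{x}{y}=\mathrm{tr}(x\circ y)$ and its norm $\|\cdot\|$, and write $x\geq0$ and $x>0$ for membership in $V_+$ and in its interior. Let $V=V_1\times\cdots\times V_m$ be the decomposition into simple algebras, and let $x_i$ be the component of $x$ in $V_i$. The dual of a norm is marked by a star.

Put $L_xh:=x\circ h$ and $P_x:=2L_x^2-L_{x^2}$. Elements $x,y$ \emph{operator commute} if $L_xL_y=L_yL_x$. We have $P_x(V_+)\subseteq V_+$, with equality for invertible $x$. If $x$ has eigenvalues $\lambda_j$, then $L_x$ and $P_x$ act on the associated Peirce spaces as the scalars $(\lambda_j+\lambda_k)/2$ and $\lambda_j\lambda_k$. Hence, for $x>0$,
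\begin{equation}\label{lyap}
L_x^{-1}=\int_0^\infty P_{\exp(-sx/2)}\,ds,\qquad\mbox{and so}\qquad L_x^{-1}(V_+)\subseteq V_+ .
\end{equation}
The local norm $\|h\|_x:=\ip{P_x^{-1}h}{h}^{1/2}=\|P_{x^{-1/2}}h\|$ satisfies
\begin{equation}\label{local}
-\|h\|_x\,x\leq h\leq\|h\|_x\,x,\qquad \lmin(x)\|h\|_x\leq\|h\|\leq\lambda_{\max}(x)\|h\|_x .
\end{equation}

As in \cite{cgt}, $\{A,B\}$ is a \emph{${\bf P}$-pair} if $(0,0)$ is the only operator commuting pair $(u,v)$ with $u\circ v\leq0$ and $Au+Bv=0$. For $w\geq 0$, let
$$\cM_w:=\{(x,y):x\geq0,\ y\geq0,\ x\circ y=w\}.$$

\begin{proposition}\label{known}
{\rm\cite{cgt}} The following statements hold.
\begin{itemize}
\item[$(i)$] $(x,y)\in\cM_w$ if and only if $x+y=\sqrt{x^2+y^2+2w}$. If also $w>0$, then $x>0$ and $y>0$.
\item[$(ii)$] $(x,y)\in\cM_0$ if and only if $x,y\geq0$ and $\ip{x}{y}=0$. Such $x$ and $y$ operator commute.
\item[$(iii)$] If $\{A,B\}$ is a ${\bf P}$-pair, then $A$ and $B$ are invertible, and {\rm(\ref{whlcp})} is solvable for all $(w,q)\in V_+\times V$.
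\end{itemize}
\end{proposition}

By Item $(i)$, the set $\cM_w$ is parametrized by $d=x-y\in V$:
\begin{equation}\label{param}
x=\tfrac12\big(s_w(d)+d\big),\qquad y=\tfrac12\big(s_w(d)-d\big),\qquad s_w(d):=\sqrt{d^2+4w}.
\end{equation}

We use the horizontal forms of the classes introduced in \cite{cq} and \cite{lx}.

\begin{definition}
Let $\kappa\geq0$. The pair $\{A,B\}$ is a Cartesian ${\bf P}_*(\kappa)$-pair if
$$Au+Bv=0\ \Longrightarrow\ \phi(u,v):=\ip{u}{v}+4\kappa\sum_{i=1}^m\ip{u_i}{v_i}^+\geq0 .$$
It is monotone if this holds with $\kappa=0$. It is a Cartesian ${\bf P}$-pair if $\max_i\ip{u_i}{v_i}>0$ whenever $Au+Bv=0$ and $(u,v)\neq(0,0)$.
\end{definition}

A Cartesian ${\bf P}$-pair is a ${\bf P}$-pair, and the two notions agree on $\mathbb{R}^n$. By compactness of the unit sphere, a Cartesian ${\bf P}$-pair is also a Cartesian ${\bf P}_*(\kappa)$-pair for some $\kappa$.

\section{The weighted inverse map}

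For $w\geq0$ and $x>0$, define $\Psi_w(x):=L_x^{-1}w$. Then $\Psi_w(x)\geq0$ by (\ref{lyap}), and $\Psi_e(x)=x^{-1}$. With $y=\Psi_w(x)$ and $J_u:=L_x^{-1}L_u$, we have, when $x+u>0$,
\begin{equation}\label{deriv}
\Psi_w(x+u)=(I+J_u)^{-1}y,\qquad \Psi_w'(x)u=-J_uy,\qquad \Psi_w''(x)[u,u]=2J_u^2y .
\end{equation}
Thus $\Psi_w'(x)=-L_x^{-1}L_y$, which is self-adjoint only when $x$ and $y$ operator commute. We use its symmetric part to define a seminorm. For $h\in V$ and $z=L_x^{-1}h$, let
\begin{equation}\label{norm}
\|h\|_{x,w}^2:=-\ip{\Psi_w'(x)h}{h}=\ip{x\circ z}{y\circ z}=\tfrac12\ip{w}{z^2}+\tfrac12\ip{y}{P_zx}.
\end{equation}
The last equality follows from the definition of $P_z$, and both terms on the right are nonnegative. This positivity, and the resulting monotonicity in Item $(iii)$ below, are known; cf.\ \cite{ssk}, \cite{mp}, \cite{yoshise}.

\begin{proposition}\label{basic}
Let $x>0$, $w\geq0$, and $y=\Psi_w(x)$.
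\begin{itemize}
\item[$(i)$] $\|h\|_{x,w}^2$ is linear and nondecreasing in $w$ and additive over the simple factors. Also, $\|h\|_{x,e}=\|h\|_x$.
\item[$(ii)$] If $w\geq e$, then $y>0$ and, for all $h\in V$,
$$\|h\|_x\leq\|h\|_{x,w},\qquad \|\Psi_w'(x)h\|_y\leq\|h\|_{x,w},\qquad \|h\|_y\leq\|h\|^*_{x,w}.$$
\item[$(iii)$] If $(x',y'),(x'',y'')\in\cM_w$, then $\ip{x'_i-x''_i}{y'_i-y''_i}\leq0$ for all $i$.
\end{itemize}
\end{proposition}

\pf Item $(i)$ follows from (\ref{norm}) and $\Psi_e'(x)=-P_x^{-1}$. It gives the first inequality in $(ii)$.

If $w\geq e$, then $y\geq x^{-1}>0$, so $\Psi_w$ is an involution of the interior of $V_+$. For $k=\Psi_w'(x)h$ we therefore have $h=\Psi_w'(y)k$, and
$$\|k\|_y^2\leq\|k\|_{y,w}^2=-\ip{h}{k}=\|h\|_{x,w}^2 .$$
It follows that $\|h\|_{x,w}^2\leq\|k\|_y\|h\|_y^*\leq\|h\|_{x,w}\|h\|_y^*$. Hence $\|\cdot\|_{x,w}\leq\|\cdot\|_y^*$, and the last inequality in $(ii)$ follows by duality.

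For $w>0$, Item $(iii)$ is obtained by integrating (\ref{norm}) along a segment in $V_i$. For $w\geq0$, replace $w$ by $w+te$ in (\ref{param}) and let $t\downarrow0$.
\epf

The next inequality is the key step of the paper.

\begin{proposition}\label{key}
For all $x>0$, $w\geq0$, and $h,k\in V$,
\begin{equation}\label{keyineq}
\|h\circ L_x^{-1}k\|_{x,w}\leq2\,\|h\|_{x,w}\|k\|_x+\|h\|_x\|k\|_{x,w}.
\end{equation}
\end{proposition}

\pf \emph{Reduction to matrices.} If $w=\sum_j\lambda_jc_j$ is a spectral decomposition, then $\|\cdot\|_{x,w}^2=\sum_j\lambda_j\|\cdot\|_{x,c_j}^2$. By Minkowski's inequality, we may assume that $w$ is a primitive idempotent. Passing to the factor that contains $w$, we may assume that $V$ is simple.

If $V$ has rank two, then $e,x,w,h,k$ span a subalgebra of dimension at most five. All terms of (\ref{keyineq}) can be computed in this subalgebra, and it embeds in the six-dimensional spin algebra $\mathrm{Herm}(2,\mathbb{H})$ with unit and trace preserved. By the classification of simple algebras, we may therefore take $V=\mathrm{Herm}(r,\mathbb{D})$, where $\mathbb{D}$ is $\mathbb{R}$, $\mathbb{C}$, $\mathbb{H}$, or (for $r=3$) $\mathbb{O}$. Write $X,W,Y,H,K$ for the matrices $x,w,\Psi_w(x),h,k$.

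After an automorphism, $X=\mathrm{diag}(\xi_1,\ldots,\xi_r)$ and $W_{11}\neq0$. A further automorphism fixing the diagonal makes the first row of $W$ real. For associative $\mathbb{D}$, conjugate by a diagonal unitary matrix. For $\mathbb{O}$, the automorphisms fixing the diagonal form the group $\mathrm{Spin}(8)$, which acts transitively on pairs of unit octonions in positions $(1,2)$ and $(1,3)$ \cite[Chapter 14]{harvey}.

Since $w$ is primitive, $P_wa=\ip{w}{a}w$ for all $a$. Taking for $a$ the first diagonal matrix unit gives $W_{j1}W_{1l}=W_{11}W_{jl}$. Thus $W$ is real. By (\ref{lyap}), both $W$ and $Y$ are real positive semidefinite matrices, and $XY+YX=2W$.

We now work in $\mathbb{D}^{r\times r}$ with the real Frobenius inner product. Its norm is submultiplicative, and left or right multiplication by a real symmetric matrix is self-adjoint. Every product below has at most two non-real factors, so no brackets are needed even over $\mathbb{O}$.

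\smallskip
\emph{The estimate.} For $N\in\mathbb{D}^{r\times r}$, not necessarily Hermitian, let $\cL N:=XN+NX$ and define the seminorm $[\,\cdot\,]$ by
$$[N]^2:=\ip{\cL N}{YN}=\|W^{1/2}N\|^2+\|Y^{1/2}NX^{1/2}\|^2 .$$
For Hermitian $N$, (\ref{norm}) gives $[N]^2=2\|x\circ N\|_{x,w}^2$. For every $N$, we have $[N]^2=\ip{Y^{1/2}(\cL N)X^{-1/2}}{Y^{1/2}NX^{1/2}}$, and therefore
\begin{equation}\label{energy}
[N]\leq\|Y^{1/2}(\cL N)X^{-1/2}\| .
\end{equation}

Let $R:=L_x^{-1}h$, $Z:=L_x^{-1}k$, and $S:=L_x^{-1}(h\circ Z)$. We must prove that $[S]\leq2[R]\|k\|_x+[Z]\|h\|_x$. We have $Z_{jl}=2K_{jl}/(\xi_j+\xi_l)$ and $\|k\|_x=\|X^{-1/2}KX^{-1/2}\|$. Comparing entries gives
$$\|Z\|\leq\|k\|_x,\qquad\|X^{-1/2}ZX^{1/2}\|\leq2\|k\|_x,\qquad\|X^{-1/2}(XZ-ZX)X^{-1/2}\|\leq2\|k\|_x .$$
The first two bounds imply $[RZ]\leq2[R]\|k\|_x$. Next, $\cL S=HZ+ZH$ and $H=\frac12(XR+RX)$, so
$$\cL\big(S-\tfrac12RZ\big)=\tfrac12R(XZ-ZX)+ZH .$$
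By (\ref{energy}),
\begin{align*}
\big[S-\tfrac12RZ\big]&\leq\tfrac12\|Y^{1/2}RX^{1/2}\|\,\|X^{-1/2}(XZ-ZX)X^{-1/2}\|+\|Y^{1/2}ZX^{1/2}\|\,\|X^{-1/2}HX^{-1/2}\|\\
&\leq[R]\,\|k\|_x+[Z]\,\|h\|_x .
\end{align*}
Adding the bound for $\frac12[RZ]$ completes the proof.
\epf

We can now prove self-concordance.

\begin{theorem}\label{sc}
Let $w\geq e$ and $x>0$. For all $u,h,k\in V$, the following statements hold.
\begin{itemize}
\item[$(a)$] $\|J_uh\|^*_{x,w}\leq3\,\|u\|_{x,w}\|h\|^*_{x,w}$.
\item[$(b)$] $|\ip{\Psi_w''(x)[u,h]}{k}|\leq24\,\|u\|_{x,w}\|h\|_{x,w}\|k\|_{x,w}$.
\item[$(c)$] If $\rho:=\|u\|_{x,w}<\frac14$, then $x+u>0$ and
$$(1-4\rho)\|h\|_{x,w}\leq\|h\|_{x+u,w}\leq(1-4\rho)^{-1}\|h\|_{x,w}.$$
\end{itemize}
\end{theorem}

\pf Write $|\cdot|$ for $\|\cdot\|_{x,w}$ and $g_x$ for its inner product. Propositions \ref{basic}$(ii)$ and \ref{key} give $|u\circ L_x^{-1}k|\leq3|u||k|$. As $J_u$ is the adjoint of $L_uL_x^{-1}$, this proves $(a)$.

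Fix $h$ and differentiate the right side of (\ref{norm}) as $x$ moves in the direction $k$. Then $x\circ\dot z=-k\circ L_x^{-1}h$ and $\dot y=\Psi_w'(x)k$, so
$$Dg_x[k](h,h)=-2g_x(h,k\circ L_x^{-1}h)+\tfrac12\ip{\dot y}{P_zx}+\tfrac12\ip{y}{P_zk}.$$
The first term is at most $6|k||h|^2$ in absolute value. By (\ref{local}) and Proposition \ref{basic}$(ii)$, we have $\pm k\leq|k|x$ and $\pm\dot y\leq|k|y$. Since $P_z$ preserves $V_+$, each of the other two terms is at most $\frac12|k|\ip{y}{P_zx}\leq|k||h|^2$ in absolute value. The bilinear form $Dg_x[k]$ is symmetric, so
\begin{equation}\label{dg}
|Dg_x[k](u,h)|\leq8|k||u||h| .
\end{equation}
The symmetry of second derivatives gives
$$\ip{\Psi_w''(x)[u,h]}{k}=Dg_x[k](u,h)-Dg_x[u](h,k)-Dg_x[h](u,k),$$
which proves $(b)$.

In $(c)$, we may assume $u,h\neq0$. Since $\|u\|_x<1$, we have $x+su>0$ for $s\in[0,1]$. Let $p(s):=\|u\|_{x+su,w}$. By (\ref{dg}), $|p'|\leq4p^2$, so $p(s)\leq\rho/(1-4s\rho)$. Again by (\ref{dg}), the derivative of $\log\|h\|_{x+su,w}$ is at most $4p(s)$ in absolute value. Integration over $[0,1]$ gives $(c)$.
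\epf

\section{The Newton step}

In this section and the next, $\{A,B\}$ is a Cartesian ${\bf P}_*(\kappa)$-pair and
$$\tau:=\frac1{100(1+2\kappa)} .$$
The \emph{Newton step with weight $w$} replaces $(x,y)$ by $(x+u,y+v)$, where
\begin{equation}\label{newton}
y\circ u+x\circ v=w-x\circ y,\qquad Au+Bv=0 .
\end{equation}
It leaves $Ax+By$ unchanged. For $x>0$ and $w>0$, we measure proximity by
$$\delta(x,y;w):=\frac{\|y-\Psi_w(x)\|^*_{x,w}}{\sqrt{\lmin(w)}} .$$
The substitution $(x,y,w)\mapsto(\lambda x,\lambda y,\lambda^2w)$, $\lambda>0$, preserves $\delta$ and commutes with the Newton step. So in proofs we may assume $\lmin(w)=1$. In particular, with $\tilde y=\Psi_w(x)$, Proposition \ref{basic}$(ii)$ gives
\begin{equation}\label{ypos}
\|y-\tilde y\|_{\tilde y}\leq\delta,\qquad\mbox{and hence}\qquad(1-\delta)\tilde y\leq y\leq(1+\delta)\tilde y .
\end{equation}

\begin{proposition}\label{step}
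If $\delta:=\delta(x,y;w)\leq2\tau$, then {\rm(\ref{newton})} has a unique solution, $x+u>0$, $y+v>0$, and
$$\delta(x+u,y+v;w)\leq\frac{\delta^2}{5\tau}\leq\tau .$$
\end{proposition}

\pf Assume $\lmin(w)=1$. Write $|\cdot|=\|\cdot\|_{x,w}$, $\tilde y=\Psi_w(x)$, and $d=y-\tilde y$. Let $\gamma:=(1+\sqrt{1+4\kappa})/2$. Then $1\leq\gamma^2\leq1+2\kappa$, so $\gamma\delta\leq0.02$.

Suppose that $Au+Bv=0$ and $v=f+\Psi_w'(x)u$ for some $f$. Then $\ip{u_i}{v_i}=\ip{u_i}{f_i}-|u_i|^2\leq\frac14(|f_i|^*)^2$ for each $i$. Hence $0\leq\phi(u,v)\leq|u||f|^*-|u|^2+\kappa(|f|^*)^2$, which gives
\begin{equation}\label{ubound}
|u|\leq\gamma|f|^* .
\end{equation}
After applying $L_x^{-1}$, the first equation of (\ref{newton}) takes this form with $f=-d-J_ud$. For the homogeneous system $f=-J_ud$, and then (\ref{ubound}) and Theorem \ref{sc}$(a)$ give $|u|\leq3\gamma\delta|u|$, so $u=v=0$. Thus (\ref{newton}) is uniquely solvable.

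For its solution, $\rho:=|u|$ satisfies $\rho\leq\gamma\delta(1+3\rho)$. Hence $\rho\leq1.07\gamma\delta\leq0.022$, and $x+u>0$. Since $y+v=\tilde y-J_u\tilde y-J_ud$, (\ref{deriv}) yields
$$y+v-\Psi_w(x+u)=-J_ud-(I+J_u)^{-1}J_u^2\tilde y .$$
By Theorem \ref{sc}$(b)$, $|J_u^2\tilde y|^*\leq12\rho^2$. Parts $(a)$ and $(c)$ now give
$$\delta(x+u,y+v;w)\leq\frac1{1-4\rho}\Big(3\rho\delta+\frac{12\rho^2}{1-3\rho}\Big)\leq20\gamma^2\delta^2\leq\frac{\delta^2}{5\tau}.$$
Finally, $y+v>0$ by (\ref{ypos}).
\epf

We measure a change $b$ of a weight $w>0$ by the norm
$$\ell_w(b):=\Big(\frac{\ip{b}{L_w^{-1}b}}{\lmin(w)}\Big)^{1/2}.$$

\begin{proposition}\label{change}
If $\ell:=\ell_w(b)<1$, then $(1-\ell)w\leq w+b\leq(1+\ell)w$ and
$$\delta(x,y;w+b)\leq\frac{\delta(x,y;w)+\sqrt2\,\ell}{1-\ell}.$$
\end{proposition}

\pf Assume $\lmin(w)=1$. The eigenvalues of $w$ satisfy $\lambda_j\lambda_k\geq(\lambda_j+\lambda_k)/2$, so $\|b\|_w\leq\ell$. The first claim follows from (\ref{local}). By (\ref{norm}), for every $z$,
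$$\ip{L_x^{-1}b}{x\circ z}=\ip{b}{z}\leq\ell\,\ip{w}{z^2}^{1/2}\leq\sqrt2\,\ell\,\|x\circ z\|_{x,w}.$$
Thus $\|\Psi_{w+b}(x)-\Psi_w(x)\|^*_{x,w}\leq\sqrt2\,\ell$. It remains to note that $\lmin(w+b)\geq1-\ell$ and, by Proposition \ref{basic}$(i)$, $\|\cdot\|^*_{x,w+b}\leq(1-\ell)^{-1/2}\|\cdot\|^*_{x,w}$.
\epf

Let $\omega:[0,1]\to\mathrm{int}(V_+)$ be a piecewise smooth curve. To \emph{follow} $\omega$ means to repeat this operation: advance from the current weight $w$ to the first later point $w'$ of the curve with $\ell_w(w'-w)=\tau/2$, or to $w'=\omega(1)$ if there is none, and take one Newton step with weight $w'$.

\begin{theorem}\label{curve}
Let $\Lambda:=\int_0^1\ell_{\omega(s)}(\omega'(s))\,ds$. Starting from a pair with $x>0$ and $\delta(x,y;\omega(0))\leq\tau$, following $\omega$ takes at most $1+3\Lambda/\tau$ Newton steps. All iterates satisfy $x>0$ and $y>0$, and the last one satisfies $\delta(x,y;\omega(1))\leq\tau$.
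\end{theorem}

\pf By Proposition \ref{change}, each advance raises $\delta$ to at most $2\tau$. By Proposition \ref{step}, the Newton step restores $\delta\leq\tau$. On the arc from $w$ to $w'$ we have $\omega(s)\leq(1+\tau/2)w$, and so $\ell_w\leq(1+\tau/2)\ell_{\omega(s)}$. Hence every arc but the last contributes at least $(\tau/2)/(1+\tau/2)\geq\tau/3$ to $\Lambda$.
\epf

We need two kinds of segments. Let $w,w'\geq0$ and $0<t<t'$. Since $\ell_\omega(b)\leq\|b\|/\lmin(\omega)$ and $\|e\|=\sqrt n$, we have, in either direction,
\begin{equation}\label{lengths}
\Lambda\big([w+te,\,w+t'e]\big)\leq\sqrt n\,\log\frac{t'}{t},\qquad\Lambda\big([w+te,\,w'+te]\big)\leq\frac{\|w-w'\|}{t}.
\end{equation}

\section{The main complexity result}

We now solve (\ref{whlcp}) without a feasible starting point. Write $z=(x,y)$ and $\cA z:=Ax+By$. The map $\cA$ is onto, because $(A-B)u=0$ implies $-\|u\|^2=\phi(u,-u)\geq0$. After multiplying the linear equation by $(\cA\cA^T)^{-1/2}$ and replacing $(z,q,w)$ by $(\lambda z,\lambda q,\lambda^2w)$ for a suitable $\lambda>0$, we may assume
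\begin{equation}\label{normal}
\cA\cA^T=I,\qquad\|q\|\leq1,\qquad\|w\|\leq1 .
\end{equation}
Given $0<\varepsilon\leq1$, set
$$\beta:=1+4\kappa,\quad\eta:=\frac{\varepsilon}{2\sqrt\beta},\quad M:=\frac{20\beta\sqrt n}{\eta},\quad t_1:=\Big(\frac{20M\sqrt n}{\tau}\Big)^2,\quad t_2:=M^{-3}.$$
Let $E(x,y):=(x-\eta y,\,y-\eta x)$ and $\cA_\eta:=\cA E$. Since $\eta\leq\frac12$, we have $\|E\|\leq\frac32$ and $\|E^{-1}\|\leq2$. The map $\cA_\eta$ corresponds to the regularized pair $\{A-\eta B,\,B-\eta A\}$.

\begin{proposition}\label{size}
The regularized pair is a Cartesian ${\bf P}_*(\kappa)$-pair. Moreover, for any $z=(x,y)$ and $z^*=(x^*,y^*)$ in $V\times V$,
$$\|z\|\leq\frac{8\beta r}{\eta}+2\sqrt{\frac{\beta\sigma}{\eta}}+2\sqrt\beta\,\|z^*\|,$$
where $r:=\|\cA_\eta z-\cA z^*\|$ and $\sigma:=\sum_i\ip{x_i-x_i^*}{y_i-y_i^*}^+$.
\end{proposition}

\pf We have $\phi(u,v)=\sum_i\psi(\ip{u_i}{v_i})$, where $\psi(s):=s+4\kappa s^+$ is increasing, positively homogeneous, and $\beta$-Lipschitz. Since $\ip{u_i-\eta v_i}{v_i-\eta u_i}\leq(1+\eta^2)\ip{u_i}{v_i}$, we get $\phi(E(u,v))\leq(1+\eta^2)\phi(u,v)$. This proves the first claim.

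For the second, we may assume $\|z\|\geq2\|z^*\|$. Then $\zeta:=Ez-z^*$ has norm at most $2\|z\|$. Its orthogonal projection $\zeta'$ on $\ker\cA$ satisfies $\|\zeta-\zeta'\|=r$ and $\phi(\zeta')\geq0$. Therefore
$$\phi(\zeta)\geq-\tfrac\beta2\|\zeta-\zeta'\|\,\|\zeta+\zeta'\|\geq-2\beta r\|z\| .$$
The inner product of the two components of $\zeta_i$ equals
$$\ip{x_i-x_i^*}{y_i-y_i^*}-\eta\ip{z_i-z_i^*}{z_i}+\eta^2\ip{x_i}{y_i},$$
which is at most $\ip{x_i-x_i^*}{y_i-y_i^*}^++\frac\eta2\|z_i^*\|^2-\frac\eta4\|z_i\|^2$. As $\psi(a-b)\leq\beta a-b$ for $a,b\geq0$, we obtain
$$\tfrac\eta4\|z\|^2\leq2\beta r\|z\|+\beta\sigma+\tfrac{\beta\eta}2\|z^*\|^2 .$$
Solving this quadratic inequality gives the bound.
\epf

\noindent{\bf Algorithm.} All Newton steps use the regularized pair.
\begin{enumerate}
\item Start at $z=(e,e)$ and follow the segment from $e$ to $t_1e$.
\item Add $E^{-1}\cA^T(q-\cA_\eta z)$ to $z$, and take one Newton step with weight $t_1e$.
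\item Follow the segment from $t_1e$ to $w+t_1e$, and then the segment from $w+t_1e$ to $w+t_2e$.
\item Take $\lceil\log_2\log_2M^3\rceil$ Newton steps with weight $w+t_2e$. Return $\hat x:=x$ and $\hat y:=\Psi_{w+t_2e}(x)$.
\end{enumerate}

\begin{theorem}\label{main}
Let $\{A,B\}$ be a Cartesian ${\bf P}_*(\kappa)$-pair on a Euclidean Jordan algebra of rank $n$, let $w\geq0$, and assume {\rm(\ref{normal})}. The algorithm is well defined and takes
$$O\Big((1+\kappa)\sqrt n\,\log\frac{2n(1+\kappa)}{\varepsilon}\Big)$$
Newton steps, where the implied constant is absolute. Its output $\hat z=(\hat x,\hat y)$ satisfies
$$\hat x>0,\quad\hat y>0,\quad\|\hat x\circ\hat y-w\|\leq\varepsilon,\quad\|A\hat x+B\hat y-q\|\leq\varepsilon(1+\|\hat z\|).$$
Moreover, for every solution $z^*$ of $\mathrm{wHLCP}(A,B,w,q)$,
$$\|\hat z\|\leq1+2\sqrt{1+4\kappa}\,\|z^*\|\qquad\mbox{and}\qquad\|A\hat x+B\hat y-q\|\leq\varepsilon(1+\|z^*\|).$$
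\end{theorem}

\pf Since $\delta(e,e;e)=0$, Theorem \ref{curve} applies to Step 1. At its end, $\delta(x,y;t_1e)\leq\tau$ and $\|\cA_\eta z\|=\|\cA_\eta(e,e)\|\leq\sqrt{2n}$. By (\ref{ypos}), $\ip{x}{y}\leq1.01\,nt_1$. Proposition \ref{size} with $z^*=0$ then gives $\|z\|\leq M\sqrt{t_1}$.

The correction in Step 2 makes $\cA_\eta z=q$, and its norm is at most $2(1+\sqrt{2n})\leq5\sqrt n$. To estimate its effect on $\delta$, divide $z$ and the correction by $\sqrt{t_1}$. The weight becomes $e$, we have $\|z\|\leq M$, and the correction $(u,v)$ has norm at most $\tau/(4M)$. By (\ref{ypos}), $x^{-1}\leq2y\leq2Me$. So (\ref{local}) gives $\|u\|_x\leq\tau/2$ and $\|v\|_x^*\leq\tau/4$. Also,
$$\|x^{-1}-(x+u)^{-1}\|_x^*=\|e-(e+P_{x^{-1/2}}u)^{-1}\|\leq0.51\tau .$$
By Theorem \ref{sc}$(c)$, $\delta(x+u,y+v;e)\leq(1+0.25+0.51)\tau/(1-2\tau)\leq2\tau$. The Newton step therefore restores $\delta\leq\tau$, and Theorem \ref{curve} applies to Step 3.

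By (\ref{lengths}), the three segments have total length at most $1+\sqrt n\log(t_1^2/t_2)$. This gives the stated number of steps. In Step 4, Proposition \ref{step} gives $\delta/(5\tau)\leq5^{-2^j}$ after $j$ steps. So the last iterate $z=(x,y)$ satisfies $\delta(x,y;w+t_2e)\leq t_2$.

We turn to the output. We have $\hat x,\hat y>0$ and $\|\hat x\circ\hat y-w\|=t_2\sqrt n\leq\varepsilon$. By (\ref{ypos}), $\ip{x}{y}\leq1.01\,\mathrm{tr}(w+t_2e)\leq2.02\,n$. Proposition \ref{size} with $z^*=0$ gives $\|z\|\leq M$. By (\ref{ypos}) and (\ref{local}), $\hat y\leq2Me$ and $\|y-\hat y\|\leq2Mt_2$. Hence
$$r:=\|\cA_\eta\hat z-q\|\leq3M^{-2}\leq\eta,\qquad\mbox{and so}\qquad\|\cA\hat z-q\|\leq\eta(1+\|\hat z\|).$$

Now let $z^*$ be a solution. We have $\hat y=\Psi_w(x)+t_2x^{-1}$, and both $(x,\Psi_w(x))$ and $z^*$ lie in $\cM_w$. By Proposition \ref{basic}$(iii)$,
$$\ip{x_i-x_i^*}{\hat y_i-y_i^*}\leq t_2\ip{x_i-x_i^*}{x_i^{-1}}\leq t_2\,\mathrm{rank}(V_i).$$
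Thus Proposition \ref{size} applies to $\hat z$ and $z^*$ with $\sigma\leq nt_2$. Its first two terms are at most $1.2/M$ and $0.1/\sqrt M$, and $M\geq40$. Hence $\|\hat z\|\leq1+2\sqrt\beta\|z^*\|$. Finally,
$$\|\cA\hat z-q\|\leq2\eta+2\eta\sqrt\beta\,\|z^*\|\leq\varepsilon(1+\|z^*\|).$$
\epf

\noindent{\bf Remarks.} Each Newton step solves one linear system of order $2\dim V$. If the problem is solvable, the outputs stay bounded as $\varepsilon\downarrow0$ and every accumulation point is a solution. Otherwise their norms tend to infinity.

Regularization is unnecessary if we know $x^0,y^0>0$ with $Ax^0+By^0=q$ and $w^0:=x^0\circ y^0\geq\varepsilon e$. Take $t=\varepsilon+\|w-w^0\|$ and follow the polygon $w^0$, $w^0+te$, $w+te$, $w+\varepsilon e$. By Theorem \ref{curve}, this takes $O((1+\kappa)\sqrt n\log(2+\|w-w^0\|/\varepsilon))$ steps, and all iterates are strictly feasible.

\section{Uniqueness over $V$}

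On $\mathbb{R}^n$, problem (\ref{whlcp}) is uniquely solvable for all $(w,q)$ exactly when $\{A,B\}$ is a ${\bf P}$-pair \cite{cgt}. To extend this, call $\{AP_a^{-1},BP_a\}$, where $a>0$, a \emph{scaling} of $\{A,B\}$. It comes from the change of variables $(x,y)\mapsto(P_ax,P_a^{-1}y)$, which preserves $V_+\times V_+$ and the numbers $\ip{x_i}{y_i}$. On $\mathbb{R}^n$ it also preserves $x\circ y$, so the result of \cite{cgt} is automatically a statement about all scalings. For unweighted problems, invariance under cone automorphisms was studied in \cite{gs}.

\begin{proposition}\label{orbit}
Let $V$ be simple, and let $u,v\in V$ be invertible with $\ip{u}{v}>0$. Then there are $a,x,y>0$ such that
$$x\circ y>0\qquad\mbox{and}\qquad y\circ P_au=x\circ P_a^{-1}v .$$
\end{proposition}

\pf We recall some facts from \cite[Sections III.5 and VI.3]{fk}. Let $G$ be the identity component of the automorphism group of $V_+$. For $g\in G$, we have $g^T\in G$, $P_{gu}=gP_ug^T$, and $(gu)^{-1}=g^{-T}u^{-1}$. Also $g=kP_a$, where $k$ is an algebra automorphism and $a=(g^Tge)^{1/4}$.

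For a primitive idempotent $c$, write the Peirce decomposition as $u=u_1c+u_{1/2}+u_0$, with $u_1\in\mathbb{R}$. The subalgebra $V(c,0)$ is simple of rank $n-1$. The Frobenius transformations $F_\zeta\in G$ depend smoothly on $\zeta\in V(c,\frac12)$, fix $V(c,0)$ pointwise, and satisfy
$$F_0=I,\qquad(F_\zeta u)_1=u_1,\qquad(F_\zeta u)_{1/2}=u_{1/2}+u_1\zeta .$$
In particular, $F_\zeta^Tc=c$ and $(F_\zeta^{-T}v)_0=v_0$.

Call a point of $V\times V$ \emph{good} if, on a neighborhood of it, there are smooth functions $g\in G$, $x>0$, $y>0$ of $(u,v)$ with $x\circ y>0$ and $y\circ gu=x\circ g^{-T}v$. Applying $k^{-1}$, we can always take $g=P_a$ with $a>0$ smooth. Goodness is preserved by interchanging $u$ and $v$, and by the maps $(u,v)\mapsto(gu,g^{-T}v)$. We show by induction on $n$ that every pair in the proposition is good. For $n=1$, take $a=x=1$ and $y=v/u$. Let $n\geq2$.

\smallskip
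\emph{Choice of $c$.} After a possible interchange, $u$ is definite or $v$ is indefinite. We claim that some primitive idempotent $c$ satisfies
\begin{equation}\label{split}
\ip{u}{c}\neq0\qquad\mbox{and}\qquad0<f(c):=\frac{\ip{P_uv}{c}}{\ip{u}{c}}<\ip{u}{v}.
\end{equation}
If $P_uv=\lambda u$, then pairing with $u^{-1}$ gives $\lambda=\ip{u}{v}/n$, and any $c$ with $\ip{u}{c}\neq0$ will do.

Otherwise, choose $\theta\in(0,\ip{u}{v})$ so that $b:=P_uv-\theta u$ is orthogonal to an interior point of $V_+$. If $u$ is definite, $\theta=\ip{u}{v}/n$ gives $b\perp u^{-1}$. If $v$ is indefinite, then so is $b$ for small $\theta$, which suffices. The cone $V_+\cap b^\perp$ then spans $b^\perp$. Since $u\notin\mathbb{R}b$, some extreme ray of this cone is not orthogonal to $u$. An element of $V_+$ of rank at least two lies in the relative interior of a face of dimension at least three, so it cannot span an extreme ray of $V_+\cap b^\perp$. The ray is therefore spanned by a primitive idempotent $c$, and $f(c)=\theta$. This proves (\ref{split}).

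The primitive idempotents form a connected analytic manifold that spans $V$. Moving $c$ slightly, we may therefore also assume $\ip{v^{-1}}{c}\neq0$. Then $(F_\zeta v^{-1})_{1/2}=0$ for some $\zeta$. The inverse of $F_\zeta v^{-1}$ is $F_\zeta^{-T}v$, so $v_0$ is invertible in $V(c,0)$.

Now take $\zeta=-u_{1/2}/u_1$, $\bar u=F_\zeta u$, and $\bar v=F_\zeta^{-T}v$. Then $\bar u_{1/2}=0$, and both $\bar u_0$ and $\bar v_0=v_0$ are invertible in $V(c,0)$. Moreover,
$$\bar u_1^2\,\bar v_1=\ip{P_{\bar u}c}{\bar v}=\ip{P_uc}{v},$$
so $\bar u_1\bar v_1=f(c)>0$ and $\ip{\bar u_0}{\bar v_0}=\ip{u}{v}-f(c)>0$. By induction, $(\bar u_0,\bar v_0)$ is good in $V(c,0)$. It remains to show that $(\bar u,\bar v)$ is good.

\smallskip
\emph{Extension to $V$.} Let $(u,v,\zeta)$ now vary near $(\bar u,\bar v,0)$, and put $u'=F_\zeta u$ and $v'=F_\zeta^{-T}v$. Let $a_0,x_0,y_0\in V(c,0)$ be the values at $(u_0',v_0')$ of the functions given by induction. With $\mu:=v_1'/u_1'>0$ and $s>0$, set
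$$a=sc+a_0,\qquad x=c+x_0,\qquad y=s^{-4}\mu c+y_0 .$$
Then $a$, $x$, $y$, and $x\circ y$ lie in the interior of $V_+$. The operators $P_a$, $L_x$, $L_y$ preserve the three Peirce spaces. The equation $y\circ P_au'=x\circ P_a^{-1}v'$ holds in its $\mathbb{R}c$ and $V(c,0)$ components by construction.

On $V(c,\frac12)$ we have $P_a=sD$, where $D:=2L_{a_0}$ is invertible there. After multiplication by $s^3$, the remaining component reads
$$\big(\tfrac\mu2I+s^4L_{y_0}\big)Du'_{1/2}-s^2\big(\tfrac12I+L_{x_0}\big)D^{-1}v'_{1/2}=0 .$$
The left side is smooth in $(u,v,\zeta,s)$, also at $s=0$. For $(u,v,s)=(\bar u,\bar v,0)$ it equals $\frac12v_1'D\zeta$, which vanishes at $\zeta=0$ with invertible derivative. The implicit function theorem gives a smooth solution $\zeta(u,v,s)$. Fixing a small $s>0$ and taking $g=P_aF_\zeta$ shows that $(\bar u,\bar v)$ is good.
\epf

\begin{corollary}\label{two}
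Let $V$ be arbitrary. Suppose $Au+Bv=0$, where $u$ and $v$ are invertible and $\ip{u_i}{v_i}<0$ for all $i$. Then, for some scaling of $\{A,B\}$, some $w>0$, and some $q$, the weighted problem has two distinct solutions.
\end{corollary}

\pf Apply Proposition \ref{orbit} to $(u_i,-v_i)$ in each factor. This gives $a,x,y>0$ with $x\circ y>0$ and $y\circ\hat u+x\circ\hat v=0$, where $\hat u=P_au$ and $\hat v=P_a^{-1}v$. For small $s>0$, the two pairs $(x\pm s\hat u,\,y\pm s\hat v)$ lie in $\cM_w$ with $w:=x\circ y+s^2\,\hat u\circ\hat v>0$. They satisfy the same linear equation for the pair $\{AP_a^{-1},BP_a\}$.
\epf

\begin{theorem}\label{unique}
The following statements are equivalent.
\begin{itemize}
\item[$(a)$] $\{A,B\}$ is a Cartesian ${\bf P}$-pair.
\item[$(b)$] For every scaling of every pair in some neighborhood of $\{A,B\}$, the weighted problem has exactly one solution for each $(w,q)\in V_+\times V$.
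\item[$(c)$] For every scaling of every pair in some neighborhood of $\{A,B\}$, the weighted problem has at most one solution for each $w>0$ and $q\in V$.
\end{itemize}
\end{theorem}

\pf $(a)\Rightarrow(b)$: The Cartesian ${\bf P}$-pairs form an open set, by compactness of the unit sphere, and this set is invariant under scaling. For such a pair, existence follows from Proposition \ref{known}$(iii)$ and uniqueness from Proposition \ref{basic}$(iii)$.

$(b)\Rightarrow(c)$: This is immediate.

$(c)\Rightarrow(a)$: Suppose $(u,v)\neq(0,0)$, $Au+Bv=0$, and $\ip{u_i}{v_i}\leq0$ for all $i$. Arbitrarily close to $(u,v)$ there are pairs $(u',v')$ of invertible elements with $\ip{u_i'}{v_i'}<0$ for all $i$. A small rank-one change of the map $(x,y)\mapsto Ax+By$ puts $(u',v')$ in its kernel. Corollary \ref{two} then contradicts $(c)$.
\epf

In particular, Theorem \ref{main} applies, for some $\kappa$, to every pair that satisfies $(c)$.

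\section{Uniqueness over a simple algebra}

On a simple algebra no perturbation is needed. The uniqueness in $(a)\Rightarrow(b)$ below is known for $w=0$ \cite{gst} and for $w>0$ \cite{mp}, \cite{yoshise}. The main point is the converse.

\begin{theorem}\label{simple}
Let $V$ be simple. The following statements are equivalent.
\begin{itemize}
\item[$(a)$] $\{A,B\}$ is a monotone ${\bf P}$-pair.
\item[$(b)$] For every scaling of $\{A,B\}$, the weighted problem has exactly one solution for each $(w,q)\in V_+\times V$.
\end{itemize}
\end{theorem}

\pf We first recall the standard fact that uniqueness for $w=0$ and all $q$ implies the ${\bf P}$ property. Indeed, suppose $u,v$ operator commute, $u\circ v\leq0$, and $Au+Bv=0$. Then the positive parts $(u^+,v^+)$ and the negative parts $(u^-,v^-)$ solve the same unweighted problem, so $u=v=0$.

$(b)\Rightarrow(a)$: By this fact, $\{A,B\}$ is a ${\bf P}$-pair, so $A$ and $B$ are invertible. If it is not monotone, then $\ip{u}{-B^{-1}Au}<0$ on a nonempty open set. This set contains a point $u$ for which both $u$ and $v=-B^{-1}Au$ are invertible. Corollary \ref{two} contradicts $(b)$.

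$(a)\Rightarrow(b)$: Consider first $\{A,B\}$ itself. Solutions exist by Proposition \ref{known}$(iii)$. Let $(x,y)$ and $(x',y')$ be solutions, with difference $(u,v)$, midpoint $(\bar x,\bar y)$, and parameters $d,d'$ in (\ref{param}). Monotonicity and Proposition \ref{basic}$(iii)$ give $\ip{u}{v}=0$. For any two points of $\cM_w$,
$$4\ip{x-x'}{y-y'}=\|s_w(d)-s_w(d')\|^2-\|d-d'\|^2 .$$
So $s_w$ is nonexpansive, and it preserves the distance between our $d$ and $d'$. It therefore maps their midpoint to the midpoint of their images. This means that $(\bar x,\bar y)\in\cM_w$.

From $(\bar x\pm u/2)\circ(\bar y\pm v/2)=w=\bar x\circ\bar y$, we get $u\circ v=0$ and $\bar x\circ v+\bar y\circ u=0$. Hence $\ip{\bar x}{v^2}=-\ip{\bar y}{u\circ v}=0$. So $x$ and $x'$ are orthogonal to each spectral idempotent of $v$ with nonzero eigenvalue. By Proposition \ref{known}$(ii)$ they operator commute with $v$, and hence so does $u$. The ${\bf P}$ property gives $u=v=0$.

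Scaling preserves monotonicity and uniqueness for $w=0$. Thus every scaling of $\{A,B\}$ is again a monotone ${\bf P}$-pair, and the same argument applies to it.
\epf

On $\mathbb{R}^n$, unique solvability for $w=0$ and all $q$ implies unique solvability for all weights \cite{cgt}. This already fails for $2\times2$ matrices.

\medskip
\noindent{\bf Example 1} Let $V$ be the algebra of real symmetric $2\times2$ matrices, and let
$$C=\begin{bmatrix}1&4\\-4&1\end{bmatrix},\qquad U=\begin{bmatrix}-1&6\\6&8\end{bmatrix},\qquad N:=CUC^T=\begin{bmatrix}175&-54\\-54&-56\end{bmatrix}.$$
Since $C+C^T$ is positive definite, the unweighted problem with linear equation $Y=CXC^T+Q$ has a unique solution for every $Q$ \cite{gsr}. For $X_0=\mathrm{diag}(1,83)$ and $Y_0=\mathrm{diag}(175,581)$, we have $X_0\circ N+Y_0\circ U=0$. So, for small $s>0$, both pairs $(X_0\pm sU,\,Y_0\pm sN)$ solve the problem with $Q=Y_0-CX_0C^T$ and the positive definite weight $X_0\circ Y_0+s^2\,U\circ N$.

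\medskip
\noindent{\bf Concluding Remarks.} We have shown that an arbitrary weight does not increase the classical iteration bound for monotone and Cartesian ${\bf P}_*(\kappa)$ problems on symmetric cones, and that these classes contain every pair whose weighted problems remain uniquely solvable under scaling and perturbation. Our bounds count Newton steps in exact arithmetic, and the constants have not been optimized. We have not treated nonlinear weighted problems, nor characterized uniqueness for a single pair without its scalings.

\begin{thebibliography}{99}\small

\bibitem{aho} F. Alizadeh, J.-P.A. Haeberly, M.L. Overton, Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results, SIAM J. Optim. 8 (1998) 746--768.

\bibitem{asadi} S. Asadi, Zs. Darvay, G. Lesaja, N. Mahdavi-Amiri, F.A. Potra, A full-Newton step interior-point method for monotone weighted linear complementarity problems, J. Optim. Theory Appl. 186 (2020) 864--878.

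\bibitem{cq} X. Chen, H. Qi, Cartesian P-property and its applications to the semidefinite linear complementarity problem, Math. Program. 106 (2006) 177--201.

\bibitem{cgt} X. Chi, M.S. Gowda, J. Tao, The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra, J. Global Optim. 73 (2019) 153--169; arXiv:1710.03162.

\bibitem{cyc} X. Chi, Y. Yang, J.-S. Chen, Complexity analysis of a predictor-corrector interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems, J. Ind. Manag. Optim. 21 (2025) 731--750.

\bibitem{chua} C.B. Chua, Target-following framework for symmetric cone programming, Research report, Nanyang Technological University, 2011.

\bibitem{enr} M. E.-Nagy, Yu. Nesterov, P.R. Rig\'o, Multiconic optimization for symmetric cones and hyperbolic coupling, arXiv:2605.12658 (2026).

\bibitem{fk} J. Faraut, A. Kor\'anyi, Analysis on Symmetric Cones, Oxford University Press, 1994.

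\bibitem{gowda} M.S. Gowda, Weighted LCPs and interior point systems for copositive linear transformations on Euclidean Jordan algebras, J. Global Optim. 74 (2019) 285--295.

\bibitem{gsr} M.S. Gowda, Y. Song, G. Ravindran, On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems, Linear Algebra Appl. 370 (2003) 355--368.

\bibitem{gs} M.S. Gowda, R. Sznajder, Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras, Math. Oper. Res. 31 (2006) 109--123.

\bibitem{gst} M.S. Gowda, R. Sznajder, J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, Linear Algebra Appl. 393 (2004) 203--232.

\bibitem{harvey} F.R. Harvey, Spinors and Calibrations, Academic Press, 1990.

\bibitem{jrtv} B. Jansen, C. Roos, T. Terlaky, J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, Ann. Oper. Res. 62 (1996) 197--231.

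\bibitem{lx} Z. Luo, N. Xiu, Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones, Sci. China Ser. A 52 (2009) 1769--1784.

\bibitem{mst} A. Mohammad-Nezhad, P. Sampourmahani, T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080 (2026).

\bibitem{monteiro} R.D.C. Monteiro, Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions, SIAM J. Optim. 8 (1998) 797--812.

\bibitem{mp} R.D.C. Monteiro, J.-S. Pang, On two interior-point mappings for nonlinear semidefinite complementarity problems, Math. Oper. Res. 23 (1998) 39--60.

\bibitem{nn} Yu. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.

\bibitem{potra1} F.A. Potra, Weighted complementarity problems---a new paradigm for computing equilibria, SIAM J. Optim. 22 (2012) 1634--1654.

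\bibitem{potra2} F.A. Potra, Sufficient weighted complementarity problems, Comput. Optim. Appl. 64 (2016) 467--488.

\bibitem{sa} S.H. Schmieta, F. Alizadeh, Associative and Jordan algebras, and polynomial time interior-point algorithms for symmetric cones, Math. Oper. Res. 26 (2001) 543--564.

\bibitem{ssk} M. Shida, S. Shindoh, M. Kojima, Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP, SIAM J. Optim. 8 (1998) 387--396.

\bibitem{sz} J.F. Sturm, S. Zhang, On weighted centers for semidefinite programming, European J. Oper. Res. 126 (2000) 391--407.

\bibitem{tang} J. Tang, H. Zhang, A nonmonotone smoothing Newton algorithm for weighted complementarity problem, J. Optim. Theory Appl. 189 (2021) 679--715.

\bibitem{wl} G.Q. Wang, G. Lesaja, Full Nesterov--Todd step feasible interior-point method for the Cartesian $P_*(\kappa)$-SCLCP, Optim. Methods Softw. 28 (2013) 600--618.

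\bibitem{yoshise} A. Yoshise, Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones, SIAM J. Optim. 17 (2006) 1129--1153.

\end{thebibliography}
\end{document}
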